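# Self-organizing maps: a near-square-root width threshold for metastable states of Gaussian chains with roughly uniform input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kohonen's algorithm for a chain of $N$ neurons, patterns in $[0,1]$, and a Gaussian neighborhood function of width $\sigma$. Disordered stable states of the average dynamics were previously excluded for widths of order $N$. We prove that, for large $N$, every stationary state with distinct weights is ordered as soon as $\sigma\ge C\sqrt N\log N$. The pattern distribution need only be within a constant factor of uniform on intervals of length at least $N^{-1/2}$, and $C$ depends only on that factor. In this class of distributions the bound is optimal up to the logarithm: for every large even $N$ we construct a discrete, nearly uniform distribution with a stable disordered state at some width $\sigma\ge\sqrt N$. The main tool is an exact law, valid for all widths and distributions. A stationary state defines an electrical network, and the current through each bond of the chain has the sign of the slope of the map at that bond.

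## 1 Introduction

The self-organizing map (Kohonen 1982) attaches a weight to each neuron of a lattice and adapts the weights to a stream of random patterns. Each pattern attracts the nearest weight and, less strongly, the weights of neurons near the winner in the lattice. For a chain of neurons and scalar patterns, the desired outcome is an *ordered* map, whose weights are monotone along the chain.

With a constant learning step the chain becomes ordered with probability one. Cottrell and Fort (1987) proved this for nearest-neighbor interaction, and Erwin, Obermayer and Schulten (1992a) treated decreasing neighborhood functions; see also Bouton and Pagès (1993) and Flanagan (1996). These proofs wait for a favorable sequence of patterns. They do not show that the average motion favors order. With a small or decreasing step, the chain may be held at a *metastable state*, a disordered but stable zero of the average force.

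Erwin et al. (1992a) showed that this force has no potential, so its zeros cannot be studied as critical points of one energy function. They counted the classification of stationary states, and the avoidance of bad ones, among the open problems of the subject. They also observed that the ordering argument of Tolat (1990) presupposes the absence of metastable states. Fort and Pagès (1996) later called such absence *weak self-organization*. Ordered stationary states have been studied in detail (Benaïm et al. 1998; Cottrell et al. 1998), but much less is known about disordered ones.

The closest earlier result is that of Erwin et al. (1992b). For uniform patterns, they excluded metastable states when the neighborhood function is, in their terminology, "convex" over the whole length of the chain. For a Gaussian this requires a width of order $N$, so that every neuron interacts strongly with every other. Both of their papers assert that all remaining neighborhood functions have metastable states.

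We show that this assertion fails on long chains. For roughly uniform patterns, a Gaussian of width $C\sqrt N\log N$, a vanishing fraction of the chain, already excludes all disordered stationary states with distinct weights. The property of the Gaussian that we use is total positivity. We also show that width $\sqrt N$ does not suffice for the same class of distributions.

Section 2 fixes the notation. Section 3 presents the law for the currents, and Sect. 4 states the two bounds on the width. Section 5 discusses what remains open. The proofs of the three theorems are given in Appendices A–C.

## 2 The algorithm and its stationary states

The neurons are labelled $1,\dots,N$ and have weights $w_s\in[0,1]$. At time $t$ a pattern $v(t)$ is drawn independently from a distribution $P$ on $[0,1]$. If neuron $r$ has the weight nearest to $v(t)$, then
$$w_s(t+1)=w_s(t)+\epsilon_t\,h(s-r)\,[v(t)-w_s(t)],\qquad h(k)=e^{-k^2/2\sigma^2},\tag{1}$$
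with $0<\epsilon_t<1$. Note that $h(j+k)\le h(j)h(k)$ for $j,k\ge0$.

Throughout, a *state* has pairwise distinct weights. The *cell* $\Omega_r$ is the interval of patterns for which $r$ wins. If a boundary between two cells has positive probability, that probability may be divided between them in any proportion. Let $m_r$ be the *mass* (probability) of $\Omega_r$ and $c_r$ its mean pattern, with $c_r=w_r$ if $m_r=0$. Put
$$e_r=c_r-w_r,\qquad p_s=\sum_r h(s-r)m_r.$$
The average force on $w_s$ is
$$V_s=\sum_r h(s-r)\,m_r\,(c_r-w_s).\tag{2}$$
A state is *stationary* if $V_s=0$ for all $s$.

**Definition 1.** The distribution $P$ is *$(K,\ell)$-regular* if
$$|I|/K\le P(I)\le K|I|$$
for every interval $I\subset[0,1]$ of length $|I|\ge\ell$.

A density with values in $[1/K,K]$ is $(K,\ell)$-regular for every $\ell$. The definition also admits evenly spread finite data sets.

## 3 Currents in a stationary state

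We use the language of electrical networks (Doyle and Snell 1984). Join neurons $r$ and $s$ by the conductance $Q_{rs}=h(r-s)m_rm_s$, and regard $c_s$ as the voltage at $s$. In a stationary state, (2) shows that the current injected at $s$ is
$$S_s:=\sum_rQ_{rs}(c_s-c_r)=m_sp_se_s.\tag{3}$$
The net current through *bond* $y$, which lies between neurons $y$ and $y+1$, is
$$J_y:=\sum_{r\le y<s}Q_{rs}(c_s-c_r).\tag{4}$$
Thus $J_0=J_N=0$ and $S_s=J_{s-1}-J_s$.

In a disordered state, (4) can contain terms of both signs from all parts of the chain. Nevertheless its sign is determined by two adjacent weights. Call a level $\gamma$ *admissible* if $w_r\ne\gamma$ and $(c_r-\gamma)(w_r-\gamma)\ge0$ for all $r$. Every boundary between two cells is admissible.

**Theorem 1.** *For any $N$, $\sigma$ and $P$, every stationary state satisfies*
$$J_y\,(w_{y+1}-w_y)\ge0,\qquad 1\le y<N.\tag{5}$$
*Moreover, let $\gamma$ be admissible and put $f_r=m_r(c_r-\gamma)$. If $\gamma$ lies between $w_y$ and $w_{y+1}$, then*
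$$|J_y|=\sum_{r\le y}m_r\Big|\sum_{s>y}h(r-s)f_s\Big|+\sum_{s>y}m_s\Big|\sum_{r\le y}h(r-s)f_r\Big|.\tag{6}$$
*If $I=\{y+1,\dots,y'\}$ is a maximal interval of the chain on which $w_s>\gamma$, then*
$$\sum_{s\in I}\sum_{r\notin I}Q_{rs}(c_s-\gamma)\le J_y-J_{y'}=\sum_{s\in I}S_s.\tag{7}$$

The proof in Appendix A rests on the variation-diminishing property of totally positive matrices (Schoenberg 1930; Karlin 1968). It follows individual sign changes, in the spirit of lap-number arguments for parabolic equations (Matano 1982).

## 4 The threshold for metastable states

### 4.1 Widths above $\sqrt N\log N$

**Theorem 2.** *For every $K\ge1$ there is a constant $C_K$ with the following property. If $N\ge C_K$, if $P$ is $(K,N^{-1/2})$-regular, and if*
$$\sigma\ge C_K\sqrt N\log N,$$
*then every stationary state with distinct weights is ordered.*

The theorem excludes unstable disordered states as well as stable ones. Its proof, in Appendix B, follows the largest current along the chain.

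By (5), the current must reverse at a fold of the map. By (3), the neuron at the fold must then lie far from the mean of its cell, so there must be a wide gap beyond its weight. Along a monotone stretch the current is almost conserved, and a sizeable part of it reappears on the other side of a fold. We therefore obtain two overlapping stretches that both end at wide gaps. One of these gaps is crossed by the other stretch in small steps, which is impossible.

**Corollary 1.** *Assume the hypotheses of Theorem 2.*

*(i) Let $\sum\epsilon_t=\infty$ and $\sum\epsilon_t^2<\infty$. From any initial state, the probability that (1) converges to a disordered state with distinct weights is zero.*

*(ii) If $P$ has a log-concave density with values in $[1/K,K]$, for example the uniform density, then there are exactly two stationary states with distinct weights. One is increasing and the other decreasing.*

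*Proof.* (i) The martingale part of (1) converges almost surely. If $w(t)$ converges, then so does $\sum_t\epsilon_tV(w(t))$, and the $\epsilon_t$-weighted means of $V(w(t))$ tend to zero. If the limit has distinct weights, $V(w(t))$ approaches the set of forces obtained at the limit by dividing boundary probabilities in all possible ways. This set is compact and convex, so it contains zero. Theorem 2 now applies.

(ii) Benaïm et al. (1998) proved that there is exactly one increasing stationary state under the following conditions (see Cottrell et al. 1998, Theorem 2). The function $h$ is nonincreasing in distance, with $h(k+1)<h(k)$ for some $k<(N-1)/2$. The density is positive and log-concave, and its two boundary limits have positive sum. These conditions hold here. Reversing the chain gives the decreasing state, and Theorem 2 excludes all others. ∎

### 4.2 Widths of order $\sqrt N$

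**Theorem 3.** *There is a constant $C$ such that, for every sufficiently large even $N$, there exist a width $\sigma\in[\sqrt N,10\sqrt N]$ and a finitely supported $(2,C/N)$-regular distribution $P$ that admit a disordered stationary state with distinct weights. This state is exponentially stable for the average dynamics $\dot w=V(w)$.*

The state constructed in Appendix C consists of two ordered half-maps in the wrong order. The chain climbs from about $1/2$ to about $1$, drops steeply to about $0$, and climbs back to about $1/2$.

The two ends of the chain need cells of length about $\sigma/N$ next to the level $1/2$. The descending part crosses this level in steps of about $1/\sigma$, up to a logarithm. It can jump over those cells when $\sigma^2$ is at most about $N$.

## 5 Summary and discussion

For Gaussian chains and regular pattern distributions, Theorems 2 and 3 determine, within a factor of order $\log N$, the width beyond which no disordered stationary state exists. This width is near $\sqrt N$. Thus convexity over the whole chain is not necessary, and order is forced even when almost all pairs of neurons barely interact. Although there is no energy function, the sign law (5) gives global control over stationary states.

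Three limitations should be noted.

1. We classify stationary states with distinct weights. We do not exclude non-convergent motion or limits with tied weights, so Corollary 1 does not assert almost sure ordering with decreasing steps.
2. The exact power of the logarithm in the threshold remains open.
3. The distribution in Theorem 3 is discrete and depends on $N$. For exactly uniform patterns, the threshold may be smaller than $\sqrt N$.

## Appendix A: proof of the law for the currents

The matrix $H=(h(r-s))_{r,s}$ has all minors positive (Karlin 1968). We use the factorization theorem of Whitney (1952) and Loewner (1955): an invertible matrix with nonnegative minors is a product of positive diagonal matrices and *elementary steps*. An elementary step replaces one entry $u_i$ of a vector by $u_i+tu_j$, where $|i-j|=1$ and $t\ge0$.

**Lemma 1.** *Let $F=Hf$, with $F_s\ne0$ and $f_sF_s\ge0$ for all $s$. If $F_y<0<F_{y+1}$, then*
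$$\sum_{s>y}h(r-s)f_s\ge0\quad(r\le y),\qquad \sum_{r\le y}h(r-s)f_r\le0\quad(s>y).$$

*Proof.* Apply the factors of $H$ one at a time, obtaining $f=f^0,f^1,\dots,f^M=F$. The partial products are invertible. By a small perturbation and continuity, we may therefore assume that no entry of any $f^k$ vanishes and that $f$ has the same signs as $F$.

If an elementary step flips the sign of $u_i$, it gives $u_i$ the sign of its neighbor $u_j$. This either moves a sign change by one bond or lowers the number of sign changes. Since $f$ and $F$ have equally many sign changes, the second alternative never occurs. Sign changes cannot pass each other. Hence the one at $y$ follows a path $y=y_0,y_1,\dots,y_M=y$, always with a negative entry on its left and a positive entry on its right.

Let $B$ be the factor that takes $u=f^k$ to $f^{k+1}$. We claim that, entry by entry,
$$B(u\mathbf 1_{>y_k})\ge(Bu)\mathbf 1_{>y_{k+1}}.\tag{8}$$
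Equality holds if $B$ is diagonal or if $i$ and $j$ lie on the same side of bond $y_k$. Otherwise only entry $i$ needs checking, and the right side there is either $0$ or $u_i+tu_j$.

- If $i=y_k$, the left side is $tu_j$, and $u_i<0<u_j$.
- If $i=y_k+1$, the left side is $u_i$, and $u_j<0<u_i$.

In both cases (8) holds. All factors have nonnegative entries, so iteration gives $H(f\mathbf 1_{>y})\ge F\mathbf 1_{>y}$. The entries up to $y$ give the first assertion, and the remaining entries give the second. ∎

*Proof of Theorem 1.* Stationarity gives $(Hf)_s=p_s(w_s-\gamma)$, so Lemma 1 applies to $f$ or $-f$. Also
$$J_y=\sum_{r\le y}m_r\sum_{s>y}h(r-s)f_s-\sum_{s>y}m_s\sum_{r\le y}h(r-s)f_r.$$
This proves (6). It also proves (5), because some cell boundary lies between $w_y$ and $w_{y+1}$.

For (7), write $\sum_{s\in I}h(r-s)f_s$ as $\sum_{s>y}-\sum_{s>y'}$ when $r\le y$, and as $\sum_{s\le y'}-\sum_{s\le y}$ when $r>y'$. Multiply by $m_r$ and sum over $r\notin I$. By (6), which is trivial for bonds $0$ and $N$, the result is at most $|J_y|+|J_{y'}|$. By (5), this equals $J_y-J_{y'}$. ∎

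## Appendix B: proof of ordering

Fix a stationary state under the hypotheses of Theorem 2. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $K$, and not on the choice of $C_K$. We write $A\asymp B$ if this holds in both directions, and $A\ll B$ if $A/B$ can be made arbitrarily small by enlarging $C_K$.

A *window* is an interval of the chain of diameter at most $\sigma$. Let $\delta$ be the largest mass of a window. Covering the chain by windows gives
$$\delta\ge\tfrac12\min(1,\sigma/N),\qquad \sum_rh(s-r)\Big(1+\frac{|r-s|}{\sigma}\Big)m_r\lesssim\delta.\tag{9}$$
Put $L=\sqrt{40\log N}$ and $\zeta=N^{-10}/\sigma$. The hypotheses imply
$$N^{-1/2}\ll\delta,\qquad L^4\ll\sigma\delta,\qquad\zeta\le N^{-8}\delta^2/\sigma.\tag{10}$$

Neurons more than $L\sigma$ apart are called *far* from each other. Far pairs exist only if $\sigma<N$, and $h(L\sigma)=N^{-20}$. Hence, with $t=|r-s|/\sigma$,
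$$\sum_{r\text{ far from }s}h(s-r)\,m_r\,(1+t)e^{t/L}\lesssim\zeta.$$
This bounds every contribution of far neurons below.

**Lemma 2.** *Adjacent weights satisfy*
$$p_s|w_{s\pm1}-w_s|\lesssim\frac1\sigma\sum_rh(s-r)\frac{|r-s|}{\sigma}\,m_r|c_r-w_s|.\tag{11}$$
*Consequently there is a number $G\asymp L/\sigma$ such that $|w_{s\pm1}-w_s|\le G$ whenever $p_s\ge N^{-100}$.*

*Proof.* The equations $V_s=V_{s\pm1}=0$ give
$$p_{s\pm1}(w_{s\pm1}-w_s)=h(1)\sum_rh(s-r)m_r(c_r-w_s)\big(e^{\pm(r-s)/\sigma^2}-1\big).\tag{12}$$
Since $\sigma^2\ge N$, the exponents have modulus at most one, and $p_{s\pm1}\ge h(1)p_s/e$. This proves (11).

Under the probabilities $h(s-r)m_r/p_s$, the mean of $e^{(r-s)^2/2\sigma^2}$ is $1/p_s$. By Jensen's inequality, the mean of $|r-s|/\sigma$ is at most $\sqrt{2\log(1/p_s)}$. The second assertion follows. ∎

By (10), $G\ll\delta/L^2$. We will repeatedly use the following observation and its mirror image.

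(∗) Suppose that adjacent weights differ by at most $G$ on an interval $U$ of the chain. If $r\in U$ does not have the largest weight in $U$, then $\Omega_r$ extends at most $G$ above $w_r$.

**Lemma 3.** *The largest current $J^*=\max_y|J_y|$ satisfies $J^*\gtrsim\delta^3$.*

*Proof.* Take a window $U$ of mass $\delta$ with at least two neurons. On $U$ we have $p_s\ge\delta/2$, so (∗) applies. Put $\alpha=\delta/(16K)$. By regularity, an interval of length at most $2\alpha$ has probability at most $\delta/8$.

Suppose that the neuron $u$ with the largest weight in $U$ has $m_u\ge\delta/4$. Its cell extends at most $G$ below $w_u$, so it has mass at least $\delta/8$ above $w_u+\alpha$. Therefore
$$m_ue_u\ge\alpha\delta/8-\delta G\gtrsim\delta^2,$$
and $2J^*\ge|S_u|\gtrsim\delta^3$. The same argument applies to the smallest weight in $U$.

Otherwise the remaining neurons of $U$ have total mass at least $\delta/2$. Their cells have length at most $2G$, so each has mass $\ll\delta$. Choose a cell boundary $\gamma$ that leaves at least $\delta/5$ of their mass on each side. At most $\delta/8$ lies in $[\gamma,\gamma+\alpha]$. Consequently
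$$\sum_{s\in U,\ w_s>\gamma}\ \ \sum_{r\in U,\ w_r<\gamma}Q_{rs}(c_s-\gamma)\gtrsim\delta^3.$$
Sum (7) over the intervals $I$ that meet $U$. At most two of them are not contained in $U$, so
$$\delta^3\lesssim J^*+\sum_{s\in U}|S_s|\lesssim J^*+\delta^2G.$$
In the last step we used $|S_s|\le2J^*$ for the two extreme weights and $|e_s|\le G$ for the others. Since $G\ll\delta$, the lemma follows. ∎

A *run* is a maximal interval of the chain on which the weights are monotone.

**Lemma 4.** *For any two bonds $y,y'$ of the same run,*
$$|J_y-J_{y'}|\lesssim L^2\delta^2/\sigma\ll\delta^3/L^2.$$

*Proof.* If $s$ is interior to the run, then $c_s$ lies between $w_{s-1}$ and $w_{s+1}$. By (3) and (11),
$$|S_s|\lesssim m_s\Big(\frac{L\delta}{\sigma}\,o_s+\zeta\Big),\qquad o_s=\max_{|r-s|\le L\sigma}|c_r-w_s|\le1.$$
Divide the interior of the run into consecutive blocks of $\lceil L\sigma\rceil$ neurons, the last possibly shorter. Each block has mass $\lesssim L\delta$.

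Outside the first two and last two blocks, $o_s$ is bounded by the variation of $w$ over the five blocks centered on that of $s$. By monotonicity, the block maxima of $o_s$ thus sum to at most nine. Hence the sum of $|S_s|$ over the interior is $\lesssim L^2\delta^2/\sigma$. The last comparison in the lemma follows from (10). ∎

*Proof of Theorem 2.* Suppose that the state is disordered. Take a run containing a bond with $|J_y|=J^*$. At least one of its ends is not an end of the chain. After reflecting the chain and the unit interval if necessary, it is an increasing run $[x,z]$ with $z<N$. Let $[z,x']$ be the decreasing run that follows it.

*Step 1: the ends of the first run have large cells.* By Lemmas 3 and 4, every bond of $[x,z]$ carries a current $\gtrsim\delta^3$. By (5), $S_z\gtrsim\delta^3$ and $-S_x\gtrsim\delta^3$.

Since $m_z\le\delta$ and $p_z\lesssim\delta$, we obtain $e_z\gtrsim\delta$. The interval $(w_z,c_z)$ lies inside $\Omega_z$, so regularity gives $m_z\ge e_z/K$. The same reasoning applies at $x$. Thus
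$$m_z\asymp e_z\asymp m_x\asymp-e_x\asymp\delta.\tag{13}$$
Within distance $2L\sigma$ of $z$ we have $p_s\ge m_zN^{-80}\ge N^{-100}$. By (∗) and (13), $w_z$ is the largest weight in this range. Likewise, $w_x$ is the smallest weight within distance $2L\sigma$ of $x$.

*Step 2: balance at the fold.* For $r\ne z$ put
$$t_r=\frac{r-z}{\sigma},\qquad\nu_r=h(r-z)m_r(w_z-c_r),\qquad M_\pm=\sum_{0<\pm t_r\le L}|t_r|\nu_r.$$
By Step 1, $\nu_r\ge0$ for $|t_r|\le L$. The equation $V_z=0$ reads
$$\sum_{r\ne z}\nu_r=m_ze_z\asymp\delta^2.\tag{14}$$
Since $w_{z+1}<w_z$, (12) gives $\sum_{r\ne z}\nu_r(e^{t_r/\sigma}-1)>0$, and hence
$$M_-\lesssim M_++\zeta.\tag{15}$$
Stationarity at $s$ and at $z$ also gives
$$p_s(w_z-w_s)=h(s-z)\sum_{r\ne z}\nu_r\,(e^{t_st_r}-1).$$
For $|t_s|\le1/L$ we have $p_s\gtrsim\delta$. Using (15), we obtain
$$w_z-w_s\lesssim|t_s|\,(M_++\zeta)/\delta\qquad(|t_s|\le1/L).\tag{16}$$

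*Step 3: the first run has length greater than $\sigma/L$.* Suppose that $|t_x|\le1/L$. By (13),
$$M_-\ge|t_x|\nu_x\gtrsim\delta^2/\sigma\gg\zeta,$$
so (15) gives $M_+\gg\zeta$. If $0<t_r\le L$, then $w_r$ lies between $w_x$ and $w_z$ by Step 1, and therefore so does $c_r$. By (9) and (16),
$$M_+\lesssim\delta\,(w_z-w_x)\lesssim M_+/L.$$
This is impossible for large $N$.

*Step 4: the second run carries a large current.* By (14), $M_+\lesssim L\delta^2$. Let $0<\kappa<1$. The neurons with $-\kappa/L\le t_r<0$ are interior to $[x,z]$ by Step 3. For these neurons, (16) gives
$$w_z-c_r\le w_z-w_r+G\lesssim\kappa\delta+G.$$
Their total mass is at most $\delta$. We can therefore fix $\kappa$, depending only on $K$, so that they contribute at most half of (14).

Write $\nu_+=\sum_{0<t_r\le L}\nu_r$. The other half of (14), together with (15), yields
$$\delta^2\lesssim\nu_++LM_-+\zeta\lesssim L^2\nu_++L\zeta.$$
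Hence $\nu_+\gtrsim\delta^2/L^2$.

Levels just below $w_z$ are admissible, because $e_z>0$. Apply (6) to bond $z$, keep only the term $r=z$, and let $\gamma\uparrow w_z$. This gives
$$|J_z|\ge m_z\big(\nu_+-O(\zeta)\big)\gtrsim\delta^3/L^2.$$
By Lemma 4, a bound of the same order holds on every bond of $[z,x']$. By (5), $-S_{x'}\gtrsim\delta^3/L^2$, and so
$$-e_{x'}\gtrsim\delta/L^2\gg G.\tag{17}$$

*Step 5: the two runs obstruct each other.* For $r\le y<s$ we have $h(s-r)\le h(y-r)h(s-y)$. Thus (4) gives $|J_y|\le p_y^2$. The lower bounds on the currents imply $p_y\ge N^{-100}$ for every bond of $[x,x']$, so (∗) applies to this whole interval.

The cell of the higher of the two weights $w_x,w_{x'}$ therefore extends at most $G$ below that weight. This contradicts (13) or (17). ∎

## Appendix C: construction of a metastable state

In this appendix implied constants are absolute, and $N$ is large and even. We use Descartes' rule for exponential sums (Karlin 1968): a nontrivial sum $\sum_r a_rh(s-r)$ has no more real zeros $s$ than its coefficient sequence has sign changes.

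Let $d$ be the least odd integer exceeding $\sqrt{20N\log N}$. Put
$$a=\frac{N+1-d}{2},\qquad\bar r=N+1-r,\qquad\delta=N^{-1/2},\qquad\Lambda=\sqrt{\log N}.$$
Then $\bar a=a+d$. The neurons strictly between $a$ and $\bar a$ will be *idle*, that is, they will have mass zero.

For $\sqrt N\le\sigma\le10\sqrt N$ we have $d/\sigma\asymp\Lambda$ and $h(d)\le N^{-1/10}$. At the lower endpoint $h(d)\le N^{-10}$, and at the upper endpoint $h(d)\asymp N^{-1/10}$.

*Step 1: a fixed point.* Consider $1/2\le x_1\le\dots\le x_a\le1$ and $\lambda\in[0,10]$. Set $\sigma=\sqrt N\max(1,\lambda)$ and $\tau=\min(1,\lambda)$. Define
$$\beta_0=\tfrac12,\qquad\beta_r=\tfrac12(x_r+x_{r+1})\quad(0<r<a),\qquad\beta_a=1,\qquad m_r=\beta_r-\beta_{r-1}.$$
Put $c_r=x_r$ for $1<r<a$, and $c_r=(\beta_{r-1}+\beta_r)/2$ for $r=1,a$. On the mirror part put $m_{\bar r}=\tau m_r$ and $c_{\bar r}=1-c_r$. For real $s$ let
$$W(s)=p_s^{-1}\sum_rh(s-r)m_rc_r.$$
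Formulas (11) and (12) hold with $W(s)$ in place of $w_s$. For $s<(N+1)/2$,
$$W(s)-\tfrac12=p_s^{-1}\sum_{r\le a}m_r(c_r-\tfrac12)\,[h(s-r)-\tau h(s-\bar r)]>0.\tag{18}$$

Map $(x,\lambda)$ to $(x',\lambda')$, where $x'_s=\max\{W(1),\dots,W(s)\}$ and $\lambda'$ is the point of $[0,10]$ nearest to $\lambda+W(a+1)-W(a-1)$. This continuous map has a fixed point by Brouwer's theorem. We work at such a point.

Suppose that $\lambda=0$. Then $\sigma^2W'$ is a covariance of $r$ and the nondecreasing sequence $c_r$. Thus $W$ is strictly increasing unless all $c_r$ of positive mass coincide. In that exceptional case all $x_s$ equal their common value $u>1/2$, which gives $m_1>0$ and $c_1<u$, a contradiction. So $W$ is strictly increasing, and $\lambda'>0$.

Hence $\lambda>0$ at the fixed point. It follows that $W(a+1)\ge W(a-1)$, with equality if $\lambda<10$.

For $\gamma>1/2$, the coefficients $m_r(c_r-\gamma)$ have at most two sign changes, and the last nonzero one is negative. So $W-\gamma$ has at most two zeros and is eventually negative. Together with (18), this makes $W$ strictly quasi-concave on $s<(N+1)/2$: a dip would produce three zeros, and a flat piece infinitely many. Therefore
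$$W(1)<\dots<W(a),\qquad x_s=W(s)\quad(s\le a).$$
If $\lambda<10$, we also have $W(a)>W(a+1)>\dots>W(N/2)$.

*Step 2: currents and masses.* Define $S_s$ by (3) for $s\le a$. It vanishes for $1<s<a$. Put
$$J=-S_1,\qquad I_y=\sum_{r\le y<s\le a}Q_{rs}(c_s-c_r),\qquad\Gamma=\sum_{r\le a}\sum_{s\ge\bar a}Q_{rs}(c_r-c_s).$$
All terms of $I_y$ and $\Gamma$ are nonnegative. Summing (3) over initial intervals gives
$$J\le I_y\le J+\Gamma=S_a=:\theta^3\qquad(1\le y<a).\tag{19}$$

Let $g_y=x_{y+1}-x_y$. Each of $m_y$, $m_{y+1}$ and $c_{y+1}-c_y$ is at least $g_y/2$, so (19) gives $g_y\lesssim\theta$. Thus $m_r\lesssim\theta$ for $1<r<a$. The same holds for $r=1,a$, by (19), $p_r\ge m_r$, and
$$x_1-c_1=\tfrac12(m_1-g_1),\qquad c_a-x_a=\tfrac12(m_a-g_{a-1}).$$

Suppose that a window in $[1,a]$ has mass $\mu$ exceeding a large multiple of $\theta$. Split it at a bond $y$ into parts of nearly equal mass. The $c_r$ lie in consecutive intervals of lengths $m_r$, so $I_y\gtrsim\mu^3$, contrary to (19). Every such window therefore has mass $\lesssim\theta$. Since $[1,a]$ has mass $1/2$, it follows that $\theta\gtrsim\delta$.

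Let $\mu_k(y)$ be the mass of the neurons $r\le a$ with $|r-y|\le k\sigma$. Grouping pairs by distance gives
$$I_y\le\sum_{k\ge1}e^{-(k-1)^2/2}\mu_k(y)^3\le\Big(\sum_{k\ge1}e^{-(k-1)^2/6}\mu_k(y)\Big)^3.$$
The average of $\mu_k(y)$ over $y$ is $\lesssim k\delta$. Hence $J\le\min_yI_y\lesssim\delta^3$. Also $\Gamma\le h(d)$, so $\theta\to0$ as $N\to\infty$. In particular $x_a\ge3/4$.

*Step 3: the parameter satisfies $1<\lambda<10$.* For $r\ne a$ put $t_r=(r-a)/\sigma$ and $\nu_r=h(r-a)m_r(x_a-c_r)\ge0$. Set
$$M_-=\sum_{r<a}|t_r|\nu_r,\qquad M_+=\sum_{r\ge\bar a}t_r\nu_r,\qquad\phi=\sum_{r\ge\bar a}\nu_r.$$
The bound on window masses gives $x_a-c_r\lesssim(1+|t_r|)\theta$ for $r<a$, and hence $M_-\lesssim\theta^2$. By (12) and $W(a)>W(a-1)$,
$$\Lambda\phi\lesssim M_+\lesssim M_-\lesssim\theta^2.$$
For $r\le a<\bar a\le s$ we have $x_a-c_s\ge1/4$ and $h(s-r)\le h(a-r)h(s-a)$. Consequently $\Gamma\lesssim\theta\phi\lesssim\theta^3/\Lambda$.

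It follows from (19) that $\theta^3\le2J$. Using $p_a\lesssim\theta$ and $c_a-x_a\le m_a$, we conclude that
$$\theta\asymp\delta,\qquad J\asymp\delta^3,\qquad m_a(c_a-x_a)\gtrsim\delta^2,\qquad m_a\asymp\delta,\qquad\phi\lesssim\delta^2/\Lambda.\tag{20}$$

If $\lambda=10$, then $\phi\ge h(d)m_a/4\gtrsim N^{-1/10}\delta$, which contradicts (20). Thus $\lambda<10$, and (12) with $W(a)>W(a+1)$ gives $M_-\lesssim M_+$.

If $\lambda\le1$, then $M_+\lesssim N^{-9}$, whereas
$$M_-\ge\frac1\sigma\sum_{r<a}\nu_r=\frac{m_a(c_a-x_a)-\phi}{\sigma}\gtrsim N^{-3/2}.$$
This is again a contradiction. Hence $1<\lambda<10$ and $\tau=1$. The weights $w_s=W(s)$ satisfy $w_{\bar s}=1-w_s$.

*Step 4: spacing of the weights.* For $r\le y<s\le a$ we have $c_s-c_r\lesssim\delta(1+(s-r)/\sigma)$. Using $h(s-r)\le h(y-r)h(s-y)$, we get
$$\delta^3\lesssim I_y\lesssim\delta^2p_y,$$
so $p_y\gtrsim\delta$. In the sum in (11), the neurons $r\le a$ contribute $\lesssim\delta^2$, and the mirror neurons contribute $\lesssim M_+\lesssim\delta^2$. Thus
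$$g_y\lesssim\delta/\sigma\lesssim1/N.\tag{21}$$

Now take $s=N/2$ in (18). Here
$$h(s-r)-h(s-\bar r)\ge h(s-r)\big(1-e^{-d/2\sigma^2}\big)\gtrsim h(s-r)\,\Lambda\delta.$$
Both $h(s-r)$ and $c_r$ increase with $r\le a$, and the mass-weighted mean of $c_r-1/2$ over $r\le a$ tends to $1/4$. Also $p_s\le2\sum_{r\le a}h(s-r)m_r$. Chebyshev's sum inequality therefore gives $w_{N/2}-1/2\gtrsim\Lambda\delta$. For large $N$,
$$w_{N/2}>\tfrac12+2m_1.$$
It follows that neuron $1$ is the unique winner throughout $(\beta_0,\beta_1)$. Since $w_{a+1}=w_{a-1}$, neuron $a$ is the unique winner throughout $(\beta_{a-1},\beta_a)$.

*Step 5: the pattern distribution.* For $1<r<a$, place an atom of mass $m_r$ at $x_r$. For $r=1,a$, divide $(\beta_{r-1},\beta_r)$ into $N$ equal intervals and place mass $m_r/N$ at each midpoint. Assign these atoms to neuron $r$, and add their mirror images.

By (21), this distribution is obtained from the uniform one by moving each point a distance $O(1/N)$. It is therefore $(2,C/N)$-regular. Each atom is assigned to a nearest neuron, and the resulting masses and means are $m_r$ and $c_r$.

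It remains to remove ties. The only possible ties are $w_r=w_{q(r)}$, where $q(r)$ is idle and $r$ is a non-idle neuron outside $\{1,a,\bar a,N\}$. Let $T$ be the set of these $r$. The idle weights are distinct, and $|T|<d$.

Shift the atoms of each non-idle neuron $r$ by $\eta u_r$, and shift $w_s$ by $\eta(\Pi u)_s$, where
$$(\Pi u)_s=p_s^{-1}\sum_rh(s-r)m_ru_r.$$
The equations $V_s=0$, with the same assignment of atoms, are preserved. We choose $u$ in the subspace
$$E=\{u:\ u_r=(\Pi u)_r\text{ for all }r\in T\}.$$

For $r\in T$, the functional $(\Pi u)_{q(r)}-(\Pi u)_r$ does not vanish identically on $E$. Otherwise it would be a linear combination of the functionals defining $E$. Comparing the coefficients of $u_j$ for non-idle $j\notin T$ would then give a nontrivial combination of $|T|+1$ Gaussians with $2a-|T|>|T|$ zeros. This contradicts Descartes' rule.

Hence some $u\in E$ makes all these functionals nonzero. For small $\eta>0$ all weights are then distinct, and the distribution is still $(2,C/N)$-regular, after increasing $C$ if necessary. The atom of each $r\in T$ coincides with its shifted weight, and every other atom keeps its unique winner. The resulting state is stationary and disordered.

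Call this state $w^*$. In a neighborhood of $w^*$ no atom changes its winner, so $V_s(w)=p_s(w_s^*-w_s)$ with $p_s>0$. The state is exponentially stable, which proves Theorem 3. ∎
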